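# Statistical inference for mean-field queueing systems on an unknown network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large load-balancing systems are monitored through the histogram of their queue lengths, and the statistical theory for such data assumes that any two servers can be compared. In practice, comparisons follow a network, which leaves no trace in the mean-field limit. In this paper, we determine what the histogram reveals about this network in the power of two choices model. We first show that, at every load below one and on every $d$-regular graph with $N$ vertices, the mean equilibrium histogram differs from its mean-field value by an explicit function of the spectrum of the graph. This correction has order $1/d$, and the remainder is $O(d^{-2})$ uniformly in $N$. A central limit theorem holds whenever $d\to\infty$. We then prove that the correction determines the spectrum. As a result, if $1\ll d\ll\sqrt N$, a least squares estimator computed from a single histogram consistently recovers the degree, the clustering coefficient and the weighted spectral distribution of the graph, with the arrival and service rates unknown. The threshold $\sqrt N$ is sharp for any fixed number of histogram levels, and sharp up to a logarithm for the whole histogram. If $d\gg N^{1/4}$, no fixed number of levels distinguishes cospectral graphs. Finally, we obtain the limit law and the bias of the least squares estimator of the rates on a network.

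## 1 Introduction

Mean-field theory replaces the interaction between the components of a large system by an interaction with their average. One of its best-known applications to queues is the supermarket model of Vvedenskaya, Dobrushin and Karpelevich [21] and Mitzenmacher [17], in which each task compares two of $N$ servers and joins the shorter queue. At load $\rho<1$, the equilibrium fraction of servers with at least $k$ tasks tends to $\rho^{2^k-1}$. Graham [9] proved the corresponding central limit theorem, and Gast and Van Houdt [8] identified the correction of order $1/N$.

Data locality and geography often restrict the pairs of servers that can be compared to the edges of a graph. The histogram of queue lengths is then no longer a Markov process. Budhiraja, Mukherjee and Wu [2] proved that it keeps the same limit on bounded time intervals if the graph is nearly regular and its degree $d$ diverges. Rutten and Mukherjee [19] extended this to equilibrium, with a mean square error bounded by a negative power of $\log d$. Both results allow any number of choices. They do not identify the fluctuations or the effect of the graph. That effect has been studied numerically through the pair approximation [7], while rigorous refinements for heterogeneous systems such as [1] concern interactions of strength $O(1/N)$.

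Statistical inference for mean-field systems goes back to Kasonga [13]. For queues, it was initiated by Lambadaris, Sid-Ali, Sun and Zhao [14], who estimated the arrival and service rates of the fully connected supermarket model from histograms. They raised the same problem for the model on graphs, and pointed out that the central limit theorem it requires was missing. Their observation scheme also suggests a more basic question. A histogram carries no server labels, and its limit is the same on all regular graphs of diverging degree. Does it contain any information about the graph?

We answer both questions for two choices and arbitrary regular networks. No expansion, symmetry or connectivity is assumed.

- The mean equilibrium histogram equals its mean-field value plus a linear statistic of the eigenvalues of the network, up to $O(d^{-2})$ (Theorem 2.1). Its fluctuations are asymptotically those of the fully connected model (Theorem 2.2). The mean square error is therefore of order $d^{-2}+N^{-1}$.
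- The spectral correction can be inverted (Theorem 3.1). One histogram consistently estimates the degree and the spectrum when $1\ll d\ll\sqrt N$ (Theorem 3.2).
- From a fixed number of levels, even observed continuously, the graph cannot be consistently detected when $d\ge c\sqrt N$. Nothing beyond its spectrum can be detected when $d\gg N^{1/4}$ (Theorem 3.3).
- The estimator of [14] is asymptotically normal whenever $d\to\infty$, with a bias given by the spectrum (Theorem 3.4).

Some remarks on related work and on the method are in order. A threshold $\sqrt N$ for the universality of weak limits is known for Ising models [4] and, on bounded time intervals, for interacting diffusions [20]. Network inference has been studied from observations of individual nodes [5, 10, 16]; in particular, [16] recovers spectral information from the trajectories of a few nodes. Our proofs use the correlation functions of [3, 18], and Lemma A.1 is a version for networks of the main estimate of [18]. We follow an additional task as in Luczak and McDiarmid [15], and we use a coupling with a Girsanov correction in the spirit of [11]. There are two main new steps. The first is a Lyapunov function for the congestion seen by the additional task, which makes the estimates uniform in time and in $N$ at every load. The second is the solution of the inverse problem, which uses the doubly exponential tail of the histogram.

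The paper proceeds as follows. Section 2 introduces the model and states the limit theorems. Section 3 contains the statistical results, Section 4 gives examples, and Section 5 concludes. The long proofs are in the appendices.

## 2 Queueing network with selection of the shorter queue along an edge

### 2.1 The setting

A *network* on $N$ servers is a symmetric stochastic $N\times N$ matrix $P$. Its *degree* is $d:=1/\max_{u,v}P_{uv}$, so that $d\le N$. Each server has an infinite buffer and exponential service times of rate $\nu$. Tasks arrive as a Poisson process of rate $N\lambda$. A task chooses the ordered pair $(u,v)$ with probability $P_{uv}/N$ and joins the shorter of the two queues. Ties go to $u$, which by symmetry is equivalent to breaking them at random. Put $\rho=\lambda/\nu$.

The model of [14] is the *complete network* $P_{uv}=1/N$. The model of [2] on a simple $d$-regular graph is obtained by dividing the adjacency matrix by $d$. The regular bipartite systems of [19] with two choices are also of this form.

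Let $X_u(t)$ be the length of queue $u$, and define
$$\xi_u^k=\mathbf 1\{X_u\ge k\},\qquad S_k=\frac1N\sum_u\xi_u^k,\qquad \varrho_j=S_j-S_{j+1}.$$
Thus $\varrho$ is the histogram and $S=(S_k)_{k\ge1}$ is its tail. The generator $\mathcal L$ of $X$ satisfies
$$\mathcal L\xi_u^k=\lambda(\xi_u^{k-1}-\xi_u^k)\sum_vP_{uv}(\xi_v^{k-1}+\xi_v^k)-\nu(\xi_u^k-\xi_u^{k+1}),\tag{2.1}$$
and the mean-field equation is
$$\dot s_k=\lambda(s_{k-1}^2-s_k^2)-\nu(s_k-s_{k+1}),\qquad s_0=1.\tag{2.2}$$
We consider two regimes.

**(E) Equilibrium.** Here $\rho<1$, the process $X$ is stationary, and $s_k=\rho^{2^k-1}$. The stationary law exists and is unique by Foster's criterion applied to $\sum_ux_u^2$.

**(T) Transient.** The $X_u(0)$ are i.i.d. with a fixed law of bounded support, $s(t)$ solves (2.2) from the tail of this law, and $t\in[0,T]$.

Constants $C,c,d_0$ may depend on $\lambda,\nu,T$ and the initial law. They never depend on $N$, on $P$ or on the level $k$.

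### 2.2 Spectral expansion and central limit theorem for the empirical process

For sequences $z=(z_k)_{k\ge1}$, with $z_0:=0$, set
$$(Az)_k=\lambda(s_{k-1}+s_k)(z_{k-1}-z_k)-\nu(z_k-z_{k+1}),\qquad (Bz)_k=\lambda(s_{k-1}-s_k)(z_{k-1}+z_k).$$
The operator $A_\mu:=A+\mu B$ is the linearization of (2.1) along an eigenvector of $P$ with eigenvalue $\mu$. Let $\Gamma$ be diagonal with $\Gamma_{kk}=\lambda(s_{k-1}^2-s_k^2)+\nu(s_k-s_{k+1})$, and put $\Sigma^{(0)}_{kl}=s_{k\vee l}-s_ks_l$. For $|\mu|\le1$, define the matrix $\Sigma(\mu)$ by
$$\dot\Sigma(\mu)=A_\mu\Sigma(\mu)+\Sigma(\mu)A_\mu^{\top}+\Gamma.\tag{2.3}$$
In (T) the initial value is $\Sigma^{(0)}(0)$. In (E) we take the constant solution $\int_0^\infty e^{tA_\mu}\Gamma e^{tA_\mu^\top}\mathrm dt$, which converges by Lemma A.3.

The solution for $\mu=0$ is $\Sigma^{(0)}$. Indeed, (2.3) is then the covariance equation for the indicators of a single queue with birth rate $\lambda(s_j+s_{j+1})$ in state $j$, and this queue has tail $s$. The entries of $B$ and the off-diagonal entries of $A$ are nonnegative. Expanding in powers of $B$ therefore gives
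$$\Sigma(\mu)=\sum_{r\ge0}\mu^r\Sigma^{(r)},\qquad \Sigma^{(r)}_{kl}\ge0,\qquad \Sigma_{kl}(1)\le C2^{-k-l}.\tag{2.4}$$
In (E), every $\Sigma^{(r)}_{kk}$ is positive because $B_{kk}>0$. In that regime, define
$$h_1=0,\qquad h_{k+1}(\mu)=2\rho s_kh_k(\mu)+\rho\mu\Sigma_{kk}(\mu).$$
We write $\operatorname{tr}h(P)=\sum_ih(\mu_i)$, where $\mu_1,\dots,\mu_N$ are the eigenvalues of $P$.

**Theorem 2.1.** *In (E), for every network of degree $d\ge d_0$ and every $k\ge1$,*
$$\Big|\mathbb ES_k-\rho^{2^k-1}-\frac1N\operatorname{tr}h_k(P)\Big|\le\frac{C2^{-k}}{d^2}.$$

**Proof.** See Appendix C. □

Let $Z^N=\sqrt N(S-\mathbb ES)$, and let $\mathcal B$ be the sequence space with norm $|z|_*=\sum_k2^{-k}|z_k|$.

**Theorem 2.2.** *In both regimes, $\mathbb E(Z^N_k)^2\le C4^{-k}$ for $d\ge d_0$. Along any sequence of networks with $d\to\infty$, the process $Z^N$ converges in distribution in $\mathcal D([0,T],\mathcal B)$ to the solution of*
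$$\mathrm dZ=A_1Z\,\mathrm dt+\Gamma^{1/2}\,\mathrm dW.$$
*Here $W$ is a sequence of independent Brownian motions, and $Z(0)$ is an independent centered Gaussian vector whose covariance is $\Sigma(1)$ at time $0$.*

**Proof.** See Appendix D. □

### 2.3 Regular graphs

For a simple $d$-regular graph, define
$$\sigma_P=\frac1N\sum_i\mu_i^2\delta_{\mu_i},\qquad \ell_r=\frac dN\operatorname{tr}P^r\in[0,1]\quad(r\ge2).$$
The measure $\sigma_P$ has mass $1/d$. Thus $\bar\sigma_P:=d\cdot\sigma_P$ is a probability measure, with moments $\ell_2=1,\ell_3,\ell_4,\dots$. Up to a factor $1-1/d$, the number $\ell_3$ is the clustering coefficient.

**Corollary 2.1.** *Assume (E). There are summable constants $a_r>0$, depending only on $\lambda,\nu$, such that the mean sojourn time on a $d$-regular graph is*
$$\frac1\lambda\sum_{k\ge1}\rho^{2^k-1}+\frac1d\sum_{r\ge2}a_r\ell_r+O(d^{-2}).$$
*Moreover, for large $d$, the quantity $\sum_k\mathbb E(S_k-s_k)^2$ lies between two positive multiples of $d^{-2}+N^{-1}$.*

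**Proof.** Let $a_r$ be the coefficient of $\mu^r$ in $\lambda^{-1}\sum_kh_k$. The first claim follows from Little's law, (2.4), Theorem 2.1 and $\operatorname{tr}P=0$. The same facts show that the squared bias has order $d^{-2}$. The variance has order $1/N$ by Theorem 2.2. □

## 3 Statistical inference of the supermarket model on a network

### 3.1 The data

As in [14], only the histogram is observed. The parameter $\theta=(\lambda,\nu)$ and the network are unknown. In Sections 3.2 and 3.3, the network is a simple regular graph and the data consist of a single histogram in equilibrium. For the impossibility results of Section 3.4, the observer may know $\theta$ and watch the histogram continuously.

### 3.2 Least squares estimator (LSE) of the spectrum

The mean-field equilibrium satisfies $s_{k+1}/s_1=s_k^2$. We use the observed defects in these identities, together with the functions $f_k$:
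$$Y_k=\frac{S_{k+1}}{S_1}-S_k^2,\qquad f_k(\mu;\rho)=\frac{\Sigma_{kk}(\mu)-\Sigma_{kk}(0)}{\mu}.$$
Writing $\langle\sigma,f\rangle$ for the integral of $f$, Appendix E shows that
$$Y_k=\langle\sigma_P,f_k(\cdot;\rho)\rangle+O_{\mathbb P}(d^{-2}+N^{-1/2})\quad\text{in }\ell_2.\tag{3.1}$$
Fix any sequence $K_N\to\infty$. Let $\hat\sigma$ be a measurable minimizer, to within $1/N$, of
$$\sum_{k\le K_N}\big[Y_k-\langle\sigma,f_k(\cdot;S_1)\rangle\big]^2$$
over the finite nonnegative measures $\sigma$ on $[-1,1]$. Set $\hat d=1/\hat\sigma([-1,1])$. The estimators are defined arbitrarily if $S_1\in\{0,1\}$ or $\hat\sigma=0$.

The next result says that this inverse problem has a unique solution.

**Theorem 3.1.** *For every $\rho\in(0,1)$, the functions $f_k(\cdot;\rho)$, $k\ge1$, span a dense subspace of $\mathcal C([-1,1])$.*

**Proof.** See Appendix E. □

### 3.3 Consistency of the LSE

**Theorem 3.2.** *Assume (E). For any sequence of $d$-regular graphs with $d\to\infty$ and $d/\sqrt N\to0$, and any continuous function $\phi$,*
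$$\hat d/d\to1,\qquad \hat d\,\langle\hat\sigma,\phi\rangle-\langle\bar\sigma_P,\phi\rangle\to0\qquad\text{in probability}.$$
*In particular, every $\ell_r$ is consistently estimated from one histogram.*

**Proof.** See Appendix E. □

### 3.4 Limits of the aggregate data

Consider two sequences of networks $P,P'$ on $N$ servers, in equilibrium with the same $\theta$. Let $d$ now denote the smaller of their degrees. Let $\mathbb P_K$ and $\mathbb P'_K$ be the laws of $(S_k(t):k\le K,\ t\le T)$ in the two systems.

**Theorem 3.3.** *Suppose that $d\to\infty$, and fix $K$ and $T$.*

*(i) Put $\delta_N=\sqrt N\sup_k|\mathbb ES_k-\mathbb ES'_k|$. If $\delta_N$ is bounded, then $\mathbb P_K$ and $\mathbb P'_K$ are mutually contiguous. If $\delta_N\to0$, their total variation distance tends to zero.*

*(ii) In particular, they are contiguous if $d\ge c\sqrt N$. The distance tends to zero if $d/\sqrt N\to\infty$, or if $P$ and $P'$ have the same spectrum and $d/N^{1/4}\to\infty$.*

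*(iii) If $d/(\sqrt N\log N)\to\infty$, the total variation distance between the laws $\mathbb P_\infty,\mathbb P'_\infty$ of the whole histogram processes tends to zero.*

**Proof.** See Appendix F. □

On a $d$-regular graph, $\langle\sigma_P,f_1\rangle\ge\Sigma^{(1)}_{11}/d$. On the complete network, $Y_1=O_{\mathbb P}(N^{-1/2})$. Hence, for fixed $K\ge2$, regular graphs of diverging degree can be consistently tested against the complete network if and only if $d=o(\sqrt N)$.

### 3.5 Asymptotic normality of the LSE of the rates

For $z=(z_k)_{k\ge1}$ with $z_0=0$, let $\partial z=(z_j-z_{j+1})_{j\ge0}$. Define
$$U(S)=\partial(S_{k-1}^2-S_k^2)_{k\ge1},\qquad V(S)=-\partial(S_k-S_{k+1})_{k\ge1}.$$
With $t_i=iT/m$, the estimator $\hat\theta$ of [14] minimizes over $(\lambda,\nu)$ the norm
$$\Big\|\varrho(T)-\varrho(0)-\frac Tm\sum_{i=1}^m\big[\lambda U(S(t_i))+\nu V(S(t_i))\big]\Big\|_2 .$$
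(Empty queues have no departures, so $V_0=\varrho_1$. This coordinate is printed as $\varrho_1-\varrho_0$ in [14].)

As in [14], assume that $\int_0^TU(s)\,\mathrm dt$ and $\int_0^TV(s)\,\mathrm dt$ are linearly independent. Let $\Pi:\ell_2\to\mathbb R^2$ give the least squares coefficients on these two vectors, and put
$$\psi(\mu)=\lambda\mu\,\Pi\,\partial\Big(\int_0^T[\Sigma_{k-1,k-1}(\mu)-\Sigma_{kk}(\mu)]\,\mathrm dt\Big)_{k\ge1},\qquad\Sigma_{00}:=0.$$

**Theorem 3.4.** *Assume (T), $d\to\infty$ and $m/\sqrt N\to\infty$. There are deterministic vectors*
$$\theta_N=\theta+\frac1N\operatorname{tr}\psi(P)+O(d^{-2})$$
*such that $\sqrt N(\hat\theta-\theta_N)$ converges to a centered normal law that does not depend on the networks. In particular, one may center at $\theta$ if $d/\sqrt N\to\infty$.*

*This condition cannot be weakened. If the system starts empty and $T$ is small enough, the independence assumption holds, and $|\theta_N-\theta|\ge c/d$ on every $d$-regular graph of large degree.*

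**Proof.** See Appendix G. □

## 4 Examples

The following graphs all have the same mean-field limit. The table gives the limits of their spectral quantities as $d\to\infty$ with $d=o(N)$.

| Graph | Limit of $\bar\sigma_P$ | $\ell_3$ | $\ell_4$ |
|---|---|---|---|
| Hypercube, or girth at least five | $\delta_0$ | $0$ | $0$ |
| Disjoint complete bipartite graphs | $\frac12(\delta_{-1}+\delta_1)$ | $0$ | $1$ |
| Ring, each server joined to its $d$ nearest | image of $\frac1\pi(\frac{\sin t}t)^2\mathrm dt$ under $\frac{\sin t}t$ | $3/4$ | $2/3$ |
| Disjoint cliques | $\delta_1$ | $1$ | $1$ |

By Theorem 3.2, one histogram tells these families apart when $d=o(\sqrt N)$. By Corollary 2.1, closed walks of every length increase the delay. Among all regular graphs of a given large degree, the first row has the asymptotically smallest excess delay, $a_2/d$. The last row has the largest, $\sum_{r\ge2}a_r/d$.

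The $4\times4$ rook's graph and the Shrikhande graph are cospectral and $6$-regular. Only the first contains cliques of size four. Replace each vertex by $b$ vertices and each edge by a complete bipartite graph, then take disjoint copies. If $N^{1/4}\ll b\ll N^{1/2}$, the histogram reveals the degree and the density of triangles. By Theorem 3.3, no fixed number of its levels reveals whether the network contains cliques of size four.

## 5 Conclusions and perspectives

A regular network enters the histogram of the two-choice model through its spectrum at order $1/d$. The spectrum can be recovered as soon as this effect exceeds the noise level $N^{-1/2}$.

Several questions remain open. We have not removed the logarithm in Theorem 3.3(iii), nor shown that the exponent $1/4$ in part (ii) is sharp. Theorem 3.2 gives no rate of convergence, and since its proof uses high levels of the histogram, we expect the rate to be slow. Irregular networks and more than two choices are not treated here.

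## Appendix A. Preliminary estimates

**Construction.** Give each ordered pair $(u,v)$ a Poisson clock of rate $\lambda P_{uv}$ for arrivals, and each server a clock of rate $\nu$ for potential departures. Let $X^x$ start from $x$, and let $X^M$ start from the constant state $M$. Let $\mathcal C_v(t)$ consist of $v$ and all servers linked to $v$ by a chain of pairs ringing at increasing times in $[0,t]$. The following properties hold.

- **(P1)** $X^x$ is nondecreasing in $x$. The states $X^{x+e_u}(t)$ and $X^x(t)$ differ by at most one task, at a server $v$ with $u\in\mathcal C_v(t)$.
- **(P2)** $X^x_v(t)\le X_v^M(t)+\max_{u\in\mathcal C_v(t)}(x_u-M)^+$.
- **(P3)** The sizes of $\mathcal C_v(t)$ and of $\{v:u\in\mathcal C_v(t)\}$ have $L^p$ norms at most $C_pe^{2\lambda t}$.
- **(P4)** $X_v(t)-X_v(0)$ is bounded by a Poisson variable of mean at most $2\lambda t$.

For (P1), each ring acts by an order-preserving map, and an arrival adds exactly one task to both states. For (P2), note that $X_v^x(t)$ depends on $x$ only through $\mathcal C_v(t)$, and that $X^{x+j\mathbf 1}\le X^x+j\mathbf 1$. Each server is involved in arrivals at rate at most $2\lambda$. This gives (P4), and (P3) by comparison with a Yule process.

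**Correlation functions.** Let $\bar\xi$ solve the deterministic system whose right-hand side is (2.1). By Picard iteration, each $\bar\xi_u$ is the tail of a birth–death chain, so $0\le\bar\xi\le1$. One solution is $\bar\xi_u=s$, and we use this one unless stated otherwise. Put $\eta=\xi-\bar\xi$. For *distinct* servers $\mathbf u=(u_1,\dots,u_n)$ and levels $\mathbf k$, let
$$\varphi_n(\mathbf u,\mathbf k)=\mathbb E\prod_{i=1}^n\eta_{u_i}^{k_i},\qquad\varphi_0=1,\quad\varphi_{-1}=\varphi_{N+1}=0.$$
Set $\mathcal Q_k(y,z)=\lambda(y_{k-1}-y_k)(z_{k-1}+z_k)$. Only one queue changes at each jump, so (2.1) gives
$$\dot\varphi_n=\mathcal A_n\varphi_n+g_n,\tag{A.1}$$
where
$$\mathcal A_n\varphi(\mathbf u)=\sum_i\Big[A^{(i)}\varphi(\mathbf u)+\sum_{v\notin\mathbf u}P_{u_iv}B^{(i)}\varphi(u_1,\dots,u_{i-1},v,u_{i+1},\dots,u_n)\Big],$$
$$g_n=\sum_i\sum_vP_{u_iv}\,\mathbb E\Big[\big(\mathcal Q_{k_i}(\eta_{u_i},\eta_v)+\mathbf 1_{v\in\mathbf u}(B\eta_v)_{k_i}\big)\prod_{j\ne i}\eta_{u_j}^{k_j}\Big].$$
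The superscript $(i)$ indicates action on the index $k_i$. For a general $\bar\xi$, replace $s$ by $(P\bar\xi)_{u_i}$ in $A$ and by $\bar\xi_{u_i}$ in $B$. The terms with $v\in\mathbf u$ have weight at most $1/d$. They reduce to $\varphi_{n-2},\varphi_{n-1},\varphi_n$ through the one-server identity
$$\eta^a\eta^l=(\bar\xi^{a\vee l}-\bar\xi^a\bar\xi^l)+\eta^{a\vee l}-\bar\xi^a\eta^l-\bar\xi^l\eta^a.\tag{A.2}$$

**Lemma A.1.** *If the $X_u(0)$ are independent and $\bar\xi(0)=\mathbb E\xi(0)$, then $|\varphi_n(t)|\le(ne^{C_1t}/\sqrt d)^n$, where $C_1$ depends only on $\lambda,\nu$.*

**Proof.** Let $a_n=\sup|\varphi_n|\le1$. By (A.1) and (A.2), for $n\ge1$,
$$a_n(t)\le C\int_0^t\Big[n(a_n+a_{n+1})+\frac{n^2}d(a_{n-2}+a_{n-1}+a_n)\Big]\mathrm dr.$$
Put $y=\sqrt d\,e^{-C_1t}$, $b_n=(n/y)^n$ and $b_0=1$. Suppose that $t$ is the first time at which $a_n=b_n$ for some $n\ge1$. Then $n\le y\le\sqrt d$ on $[0,t]$. On this interval, $b_{n+1}\le2eb_n$ and $b_{n-j}\le(y/n)^jb_n$. Hence $a_n(t)\le10C\int_0^tnb_n\,\mathrm dr<b_n(t)$ if $C_1=10C$, a contradiction. □

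For the rest of this appendix and in Appendix B, $\rho<1$. Let $s^M$ solve (2.2) with $s_k^M(0)=\mathbf 1_{k\le M}$.

**Lemma A.2.** *(a) For $\nu'<\nu$ and all sufficiently large $\beta$,*
$$\sum_{k\ge0}e^{\beta k}s_k^M(t)\le C_\beta(1+e^{\beta M-\nu't}).$$
*(b) $\sup_k|s_k^M(t)-\rho^{2^k-1}|\le Ce^{CM-ct}$.*

**Proof.** Let $Y,Y'$ be independent with tail $s^M(t)$, and put $\Phi_\beta=\mathbb Ee^{\beta Y}$. By (2.2),
$$\dot\Phi_\beta\le\lambda(e^\beta-1)\mathbb Ee^{\beta(Y\wedge Y')}-\nu(1-e^{-\beta})\Phi_\beta+\nu.$$
For $\beta_0>0$ with $\rho e^{\beta_0}<1$, this yields $\Phi_{\beta_0}\le C+e^{\beta_0M-ct}$. Consequently,
$$s_k^M(t)\le Ce^{-\beta_0(k-k(t))},\qquad k(t):=(M-c_1t)^+.\tag{A.3}$$
For any $\beta$ and $j$, we have $\mathbb Ee^{\beta(Y\wedge Y')}\le e^{\beta j}+s_j^M\Phi_\beta$. Take $j=\lceil k(t)\rceil+j_\beta$ with $j_\beta$ large. If $\nu(1-e^{-\beta})>\nu'$, we obtain $\dot\Phi_\beta\le-\nu'\Phi_\beta+C_\beta e^{\beta k(t)}$. This gives (a) when $\beta c_1>\nu$.

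Let $s$ be the equilibrium. The difference $z=s^M-s$ solves the forward equation of a birth–death chain killed at $0$, with birth rates $b_k=\lambda(s_k^M+s_k)\le2\nu$ and death rate $\nu$. By (A.3), there is $k_0$ such that $b_k\le\nu/4$ for $k\ge k_0$ and $t\ge M/c_1$. Put $\delta_1=1$, with $\delta_{k+1}=\delta_k/4$ for $k<k_0$ and $\delta_{k+1}=2\delta_k$ otherwise. Then $w_k=\delta_1+\dots+\delta_k$ is comparable to $2^k$. For $t\ge M/c_1$,
$$b_k\delta_{k+1}-\nu\delta_k\le-\nu\delta_k/2\le-cw_k.$$
Thus $\sum_kw_k|z_k|$ decays exponentially after time $M/c_1$. Before that time it is at most $Ce^{CM}$. □

**Lemma A.3.** *In (E), let $p_k$ be $2^{-k}$, $\sqrt{s_k}$, or $\Lambda^ks_k$ with $\Lambda>2$. Then $e^{tA_1}p\le Ce^{-ct}p$. Moreover, $|e^{tA_\mu}|\le e^{tA_1}$ entrywise for complex $|\mu|\le1$.*

**Proof.** Define $w_0=0$ and $w_k=2\rho s_{k-1}w_{k-1}+\sum_{j\ge k}p_j$. Then $A_1w=-\nu p$. In each case $\sum_{j\ge k}p_j\le Cp_k$ and $\limsup_k2\rho s_{k-1}p_{k-1}/p_k<1$, so $p\le w\le Cp$. The first claim follows because $e^{tA_1}$ is a positive operator. The second follows by expanding in powers of $B$. □

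## Appendix B. The lifetime of an additional task

Couple $X^x$ and $X^{x+e_u}$. Let $L_t$ be the location of the additional task and $H_t=X^x_{L_t}(t)+1$ its height. Set $H_t=0$ once the two processes agree. Inspecting the clocks $(u,v)$ and $(v,u)$ gives the following transitions from the state $(u,x)$:

- The height decreases by one at rate $\nu$.
- The height increases by one at rate at most $2\lambda\sum_vP_{uv}\mathbf 1\{x_v\ge x_u\}$.
- The task moves to $v\ne u$ at rate $\lambda P_{uv}\mathbf 1\{x_v-x_u\in\{0,1\}\}$. At such a move, $x$ becomes $x+e_u$.

**Proposition B.1.** *For every sufficiently large $\beta$, there are $d_0,C,c$, depending on $\beta$, such that the following hold for $d\ge d_0$.*

*(a) In equilibrium, $\sup_u\mathbb Ee^{\beta X_u}\le C$.*

*(b) There is a nonnegative matrix $\pi$ with row sums at most $C$ such that*
$$\mathbb E_{u,x}[e^{\beta H_t};H_t>0]\le e^{-ct}\sum_z\pi_{uz}e^{\beta x_z}.$$

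**Proof.** Fix $\lambda<\gamma<\nu'<\nu$, and take $\beta$ large with $\nu(1-e^{-\beta})>\nu'$. For a list $I$ of servers, put $F_I(x)=\exp(\beta\min_{u\in I}x_u)$.

*Step 1. Contraction over a fixed time.* We find $t_0$ and a nonnegative matrix $\mathsf K$, with row sums at most $\frac12e^{-\gamma t_0}$, such that
$$e^{t_0\mathcal L}F_u\le C+\sum_z\mathsf K_{uz}F_z.\tag{B.1}$$
An arrival raises the minimum over $I$ only if the other chosen queue is at least as long. Therefore
$$\mathcal LF_I\le-\nu'F_I+\nu+2\lambda e^\beta\sum_{u\in I}\sum_vP_{uv}F_{(I,v)}.$$
Apply this to $(u)$ and then to $(u,v)$, and use $F_{(u,v)}\le F_u$. With $C$ independent of $t$, we get
$$e^{t\mathcal L}F_u(x)\le C+C(1+t)e^{-\nu't}F_u(x)+Ct\int_0^te^{-\nu'(t-r)}\mathbb EF_I(X^x(r))\,\mathrm dr.\tag{B.2}$$
Here $I=(u,v,w)$ is a random triple with law $P_{uv}(P_{uw}+P_{vw})/2$. Its entries are distinct with probability at least $1-3/d$. Let $\mathcal C_I$ be the union of their clusters. By (P2),
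$$F_I(X^x(r))\le F_I(X^M(r))\Big(1+e^{-\beta M}\sum_{z\in\mathcal C_I(r)}F_z(x)\Big).\tag{B.3}$$
Substituting (B.3) in (B.2) at $t=t_0$ defines $\mathsf K$.

To bound its row sums, let $q=3\nu'/(2\lambda+\nu')>1$, and choose $M$ with $q\beta M\ge3\nu t_0$. For fixed $t_0,M$ and large $d$, Lemma A.1, (P4) and Lemma A.2(a) give, for $r\le t_0$,
$$\mathbb EF_I(X^M(r))^q\le1+\sum_{k\ge0}\big(e^{q\beta k/3}s_k^M(r)\big)^3\le Ce^{q\beta M-3\nu'r}.$$
By Hölder's inequality and (P3),
$$e^{-\beta M}\,\mathbb E\big[F_I(X^M(r))\,|\mathcal C_I(r)|\big]\le Ce^{(2\lambda-3\nu'/q)r}=Ce^{-\nu'r}.$$
These constants do not depend on $t_0$ or $M$. The row sums are thus at most $C(1+t_0)^2e^{-\nu't_0}$, and we fix $t_0$ large.

We need one more property of $\mathsf K$. As a function of $u$, each entry of $I$ has a doubly stochastic law. Hence (P3) gives $\sum_u\mathbb P(z\in\mathcal C_I(r))\le C$. By the Cauchy–Schwarz inequality and (P4), every subprobability row vector $p$ satisfies
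$$\|p\mathsf K\|_\infty\le C\|p\|_\infty^{1/2}.\tag{B.4}$$

*Step 2. A Lyapunov function for the queues.* Let $F=(F_z)_z$, and put
$$G=\sum_{n\ge0}(e^{\gamma t_0}\mathsf K)^n,\qquad\phi=\int_0^{t_0}e^{\gamma t}e^{t\mathcal L}GF\,\mathrm dt.$$
The row sums of $G$ are at most $2$, and $cF\le\phi\le CGF$. By (B.1),
$$\mathcal L\phi=-\gamma\phi+e^{\gamma t_0}e^{t_0\mathcal L}GF-GF\le-\gamma\phi+C.$$
Starting from the empty state and applying Fatou's lemma proves (a).

Fix $\vartheta\in(\lambda/\gamma,1)$, and put $J=\sum_{n\ge0}\vartheta^nP^{n+1}$ and $\Psi=J\phi$. Then
$$\mathcal L\Psi\le-\gamma\Psi+C,\qquad P\Psi\le\Psi/\vartheta,\qquad PF\le C\Psi.\tag{B.5}$$
By (B.4), the entries of $P(e^{\gamma t_0}\mathsf K)^n$ tend to zero uniformly as $d\to\infty$, for each $n$. They are also at most $2^{-n}$. Hence the largest entry $\varepsilon_d$ of $JG$ tends to zero, uniformly over networks. Since $\mathbb E_{u,x}e^{\beta H_t}\le CF_u(x)$ for $t\le t_0$,
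$$\Psi_v(x+e_u)-\Psi_v(x)\le C\varepsilon_dF_u(x).\tag{B.6}$$

*Step 3. Following the task.* We use $F_u\mathbf 1\{x_v\ge x_u\}\le F_v$. By (B.5) and (B.6), the drift of $\Psi_{L_t}(X^x(t))$ in state $(u,x)$ is at most
$$\mathcal L\Psi_u+\lambda\sum_vP_{uv}\mathbf 1\{x_v\ge x_u\}\Psi_v(x+e_u)\le-(\gamma-\lambda/\vartheta-C\varepsilon_d)\Psi_u+C.$$
The drift of $e^{\beta H}$ is at most $-\nu'e^{\beta H}+C\Psi_u$. The drift of $1-4^{-H}$ is at most $(\frac32\lambda-3\nu)4^{-H}\le-\nu4^{-H}$. Define
$$\mathcal V=\Psi_u(x)+\varepsilon e^{\beta H}+\Lambda(1-4^{-H}),$$
with $\mathcal V=0$ when $H=0$. For small $\varepsilon$ and large $d$, its drift is at most $-c(\Psi_u+e^{\beta H})+C-\Lambda\nu4^{-H}$. Choose $\Lambda$ so that $C\le\frac c2e^{\beta H}+\Lambda\nu4^{-H}$ for all $H\ge1$. The drift is then at most $-c'\mathcal V$, which proves (b). □

## Appendix C. Proof of Theorem 2.1

Define
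$$Q_k=\frac1N\sum_{u,v}P_{uv}\xi_u^k\xi_v^k,\qquad R_k=\frac1N\sum_{u,v}P_{uv}\eta_u^k\eta_v^k,\qquad b_k=\mathbb ES_k-s_k.$$
Summing (2.1) over $u$ and using the symmetry of $P$ gives
$$\mathcal LS_k=\lambda(Q_{k-1}-Q_k)-\nu(S_k-S_{k+1}),\qquad Q_k=2s_kS_k-s_k^2+R_k.\tag{C.1}$$
Let $\|\varphi_n\|=\sup2^{k_1+\dots+k_n}|\varphi_n|$. In (T), the supremum also runs over $t\le T$.

**Proposition C.1.** *In both regimes, for $d\ge d_0$,*
$$\|\varphi_1\|+\|\varphi_2\|\le C/d,\qquad\Big|\mathbb ER_k-\frac1N\operatorname{tr}\big(P\Sigma_{kk}(P)\big)\Big|\le C2^{-k}d^{-2}.$$
*In (E), we also have $|\varphi_n|\le C\prod_i\omega_{k_i}$ for $n\le4$, where $\omega_k=\sqrt{s_k/d}+2^{-k}/d$.*

**Proof.** *Step 1. A rough bound.* We claim that, for some $\gamma_0>0$ and every $n$,
$$\|\varphi_n\|\le C_nd^{-\gamma_0n}\qquad(d\ge d_0(n)).\tag{C.2}$$
By (P4) or Proposition B.1(a), $|\varphi_n|\le C_\beta e^{-\beta\max_ik_i}$ for any $\beta$ and large $d$. Taking a geometric mean, it suffices to prove (C.2) without the weights. In (T), this is Lemma A.1.

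In (E), let $t=(\log d)/(4C_1)$. Condition on $X(0)=x$, and let $\bar\xi$ start from the indicators of $x$. Put $M=\lfloor\varepsilon t\rfloor$ and $\zeta_u(x)=\mathbb P(\max_{z\in\mathcal C_u(t)}x_z>M)$. By (P1), (P2) and Lemma A.1 with $n=1$,
$$s_k^0(t)-2d^{-1/4}\le\bar\xi_u^k(t)\le s_k^M(t)+2d^{-1/4}+\zeta_u(x).$$
For small fixed $\varepsilon$, Lemma A.2(b) yields $|\bar\xi_u^k(t)-s_k|\le Cd^{-\gamma_1}+\zeta_u(x)$ for some $\gamma_1\in(0,1/4]$.

Now write $\xi-s=(\xi-\bar\xi)+(\bar\xi-s)$, expand the product, and apply Lemma A.1 to the factors of the first kind. Since $\zeta_u\le1$, averaging over $x$ gives
$$|\varphi_n|\le C_n\big(d^{-\gamma_1n}+\sup_u\mathbb E\zeta_u(X(0))\big).$$
By (P3) and Proposition B.1(a), the last expectation is at most $C_\beta e^{(2\lambda-\beta\varepsilon)t}$. Taking $\beta$ large in terms of $n$ proves (C.2). We fix $n_*>4$ with $\gamma_0n_*\ge5$.

*Step 2. The remainder in (A.1).* Let $(p_k,\kappa)$ be $(2^{-k},1)$ or, in (E), $(\omega_k,\sqrt d)$. Set $p_0=p_1$. In both cases $p$ is nonincreasing, and
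$$s_{k-1}+p_{k-1}\le C\kappa p_k,\qquad p_{k-1}^2\le Cp_k/\kappa,\qquad p_1\le C/\kappa.$$
Suppose that $|\varphi_j|\le\Lambda_j\prod p_{k_i}$ for $n-2\le j\le n+1$. Then
$$|g_n|\le C_n\Big[\frac{\Lambda_{n+1}}\kappa+\frac\kappa d\Lambda_n+\frac{\kappa^2}d(\Lambda_{n-1}+\Lambda_{n-2})\Big]\prod_ip_{k_i}.\tag{C.3}$$
To see this, consider the three kinds of terms in $g_n$.

- If $v\notin\mathbf u$, the weight $p_{k_i}$ is replaced by at most $Cp_{k_i-1}^2$.
- If $v=u_j$ with $j\ne i$, index $i$ contributes either a coefficient $Cs_{k_i-1}$ or a factor $\eta$ of weight at most $p_{k_i-1}$. Both are at most $C\kappa p_{k_i}$. By (A.2), index $j$ contributes either a constant at most $C\kappa p_{k_j}$ or a factor $\eta$ of weight at most $Cp_{k_j}$.
- If $v=u_i$, then (A.2) leaves a constant or one factor $\eta$ at this server, of weight at most $C\kappa p_{k_i}$.

Since $g_n$ is linear in the $\varphi_j$, bounds of the form (C.3) can be added.

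In (E), the semigroup $e^{t\mathcal A_n}$ is positive. On nonnegative functions of $\mathbf k$ alone, it is dominated by $(e^{tA_1})^{\otimes n}$. By Lemma A.3, every solution of $\mathcal A_n\varphi+g=0$ with $\|\varphi\|<\infty$ equals $\int_0^\infty e^{t\mathcal A_n}g\,\mathrm dt$. Therefore
$$|g|\le\prod p_{k_i}\quad\Longrightarrow\quad|\varphi|\le C_n\prod p_{k_i},\tag{C.4}$$
and these bounds can also be added. In (T), Gronwall's lemma gives (C.4) with $p_k=2^{-k}$ for solutions of (A.1) that start from zero.

*Step 3. Sharp orders.* By (C.3) and (C.4),
$$\|\varphi_n\|\le C_n\Big(\|\varphi_{n+1}\|+d^{-1}\max_{n-2\le j\le n}\|\varphi_j\|\Big).$$
Downward induction from $n_*$ gives $\|\varphi_n\|\le C/d$ for $1\le n\le n_*$. A second downward induction gives $\|\varphi_n\|\le C/d^2$ for $3\le n\le n_*$.

In (E), define
$$\Omega_n=\Lambda^n\prod\omega_{k_i}+\Lambda^{-n}d^{-4}\prod2^{-k_i}.$$
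Let $a\ge1$ be the least constant such that $|\varphi_n|\le a\Omega_n$ for $0\le n\le n_*$. It is finite by (C.2). For $0<n<n_*$, (C.3) and (C.4) give
$$|\varphi_n|\le Ca(\Lambda^{-1}+\Lambda^2d^{-1/2})\Omega_n\le\tfrac12a\Omega_n,$$
if we choose first $\Lambda$ and then $d$ large. For large $d$, we also have $|\varphi_n|\le\Omega_n$ at $n=0$ and $n=n_*$. Hence $a=1$, which proves the last claim of the proposition.

*Step 4. The pair correlation.* View $\varphi_2(u,v)$ as a matrix indexed by levels. By Step 3 and (A.2), in the norm $\|\cdot\|$,
$$g_2(u,v)=P_{uv}(B\Sigma^{(0)}+\Sigma^{(0)}B^\top)+O(d^{-2}).$$
Put $D_{uv}=\sum_{r\ge1}(P^r)_{uv}\Sigma^{(r)}$. Then $\|D\|\le C/d$ by (2.4). Comparing powers of $\mu$ in (2.3) gives
$$\dot D_{uv}=AD_{uv}+D_{uv}A^\top+\sum_w\big(P_{uw}BD_{wv}+P_{vw}D_{uw}B^\top\big)+P_{uv}(B\Sigma^{(0)}+\Sigma^{(0)}B^\top).$$
The terms with $w\in\{u,v\}$ are $O(d^{-2})$. Thus (C.4) yields $\|\varphi_2-D\|\le Cd^{-2}$ on distinct pairs.

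On the diagonal, (A.2) gives $\mathbb E(\eta_u^k)^2=\Sigma^{(0)}_{kk}+(D_{uu})_{kk}+O(2^{-k}/d)$, and $P_{uu}\le1/d$. Summing against $P_{uv}/N$ proves the formula for $\mathbb ER_k$. □

**Proof of Theorem 2.1.** In equilibrium, take expectations in (C.1) and sum over the levels above $k$. This gives $\mathbb ES_{k+1}=\rho\,\mathbb EQ_k$, that is,
$$b_1=0,\qquad b_{k+1}=2\rho s_kb_k+\rho\,\mathbb ER_k.\tag{C.5}$$
The errors $e_k=b_k-N^{-1}\operatorname{tr}h_k(P)$ satisfy $e_1=0$ and $|e_{k+1}|\le2\rho s_k|e_k|+C2^{-k}d^{-2}$. Since $s_k\to0$, the result follows. □

## Appendix D. Proof of Theorem 2.2

We first show that, uniformly on $[0,T]$,
$$N\operatorname{Var}S_k\le C4^{-k},\qquad\sup_kN\operatorname{Var}R_k\to0\quad\text{as }d\to\infty.\tag{D.1}$$
For bounded $F$, put $F_r=e^{r\mathcal L}F$ and $\nabla_uF(x)=F(x+e_u)-F(x)$. The bracket of the martingale $r\mapsto F_{t-r}(X(r))$ gives
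$$\operatorname{Var}F(X(t))\le\operatorname{Var}F_t(X(0))+C\int_0^t\mathbb E\sum_u\Big[(\nabla_uF_r(x))^2+\mathbf 1_{x_u>0}(\nabla_uF_r(x-e_u))^2\Big]_{x=X(t-r)}\mathrm dr.$$
In (E), we let $t\to\infty$, and the first term vanishes by ergodicity. In (T), the Efron–Stein inequality bounds the first term by a bounded number of sums of the same form. These are evaluated at states that differ from $X(0)$ by a bounded number of tasks. In all cases,
$$\nabla_uF_r(x)=\mathbb E_{u,x}\big[\nabla_{L_r}F(X^x(r));H_r>0\big].$$

For $F=S_k$, this equals $\mathbb P_{u,x}(H_r=k)/N$. The first part of (D.1) follows from Proposition B.1 in (E), and from the bound $2\lambda$ on the upward rates in (T).

For $F=R_k$, we have $|\nabla_vF|\le(2|(P\eta^k)_v|+1/d)/N$. Also,
$$\mathbb E(P\eta^k)_v^4\le\mathbb E(P\eta^k)_v^2\le\|\varphi_2\|+1/d\le C/d.$$
By (P1), $L_r=v$ implies $u\in\mathcal C_v(r)$, and one additional task changes $(P\eta^k)_v$ by at most $1/d$. The integrand in the variance bound is therefore at most
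$$CN^{-2}\sum_v\mathbb E\big[|\mathcal C_v(r)|\big((P\eta^k)_v^2+d^{-2}\big)\big]\le CN^{-1}e^{2\lambda r}d^{-1/2}.$$
In (E), it is also at most $CN^{-1}e^{-cr}$ by Proposition B.1. Integrating the smaller bound proves (D.1).

Let $\tilde R=R-\mathbb ER$. By (C.1),
$$\mathrm dZ^N_k=(A_1Z^N)_k\,\mathrm dt+\lambda\sqrt N(\tilde R_{k-1}-\tilde R_k)\,\mathrm dt+\mathrm dM_k^N.$$
By (D.1), the time integral of the $|\cdot|_*$ norm of the middle term tends to zero in mean. The martingales $M^N_k$ are orthogonal and have jumps of size $N^{-1/2}$. Their brackets have densities $\lambda(Q_{k-1}-Q_k)+\nu(S_k-S_{k+1})$, which are uniformly bounded and converge in probability to $\Gamma_{kk}$.

The martingale central limit theorem [6, Theorem 7.1.4], applied conditionally on $X(0)$, shows that $M^N$ converges to $\int\Gamma^{1/2}\mathrm dW$, independently of the initial value. The uniform bound on the brackets extends the convergence from finitely many coordinates to $\mathcal B$. Since $A_1$ is bounded on $\mathcal B$, the continuous mapping theorem and the i.i.d. central limit theorem settle (T).

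In (E), the process $Z^N(t+\cdot)$ has the law of $Z^N$. It is the sum of $e^{(t+\cdot)A_1}Z^N(0)$ and a process converging to the Gaussian solution started from zero. By (D.1) and Lemma A.3, the first term has mean norm at most $Ce^{-ct}$, uniformly in $N$. Letting $N\to\infty$ and then $t\to\infty$ completes the proof. □

## Appendix E. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Rescale time so that $\nu=1$, and put $x=1+\mu$.

*Step 1. Expansion at high levels.* Let $\epsilon_k=s_k/s_{k-1}=\rho s_{k-1}$. In the coordinates $z_k/s_k$, the operator $A_\mu$ becomes
$$(\tilde Az)_k=[x+(1-\mu)\epsilon_k]z_{k-1}-[1+(1-\mu)\epsilon_k+x\epsilon_{k+1}]z_k+\epsilon_{k+1}z_{k+1},$$
and $\Gamma_{kk}$ becomes $\tilde\Gamma_{kk}=2/s_k-2\rho$. Define polynomials $\alpha_{a,b}$ in $\mu$, equal to zero if an index is negative, by
$$\begin{aligned}2\alpha_{a,b}={}&2\cdot\mathbf 1_{a=b=0}+x(\alpha_{a-1,b}+\alpha_{a,b-1})\\&+[\mathbf 1_{a=0}-(1-\mu)\mathbf 1_{a=1}]\alpha_{0,b-1}+[\mathbf 1_{b=0}-(1-\mu)\mathbf 1_{b=1}]\alpha_{a-1,0}.\end{aligned}\tag{E.1}$$
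By induction, $|\alpha_{a,b}|\le\Lambda^{a+b}$ on the complex unit disc, for some $\Lambda>2$. Put
$$\hat\Sigma_{kl}=\sum_{j=1}^{k\wedge l}\frac{\alpha_{k-j,l-j}}{s_j}.$$
We have $\epsilon_k/s_j\le1$ for $j<k$, and $\epsilon_k/s_k=1/s_{k-1}$. Thus $\epsilon_k\hat\Sigma_{k-1,l}$ and $\epsilon_{k+1}\hat\Sigma_{kl}$ are $O(\Lambda^{k+l})$. Up to errors of the same order,
$$\epsilon_k\hat\Sigma_{kl}=\frac{\alpha_{0,l-k}}{s_{k-1}},\qquad\epsilon_{k+1}\hat\Sigma_{k+1,l}=\frac{\alpha_{0,l-k-1}}{s_k}.$$
Equation (E.1) says exactly that the remaining coefficient of each $1/s_j$, $j\ge1$, in $\tilde A\hat\Sigma+\hat\Sigma\tilde A^\top+\tilde\Gamma$ vanishes. This matrix is therefore $O(\Lambda^{k+l})$.

The difference $E_{kl}=\Sigma_{kl}(\mu)-s_ks_l\hat\Sigma_{kl}$ is $O(2^{-k-l})$, and $A_\mu E+EA_\mu^\top=O(p_kp_l)$ with $p_k=\Lambda^ks_k$. Lemma A.3 gives $E_{kl}=O(p_kp_l)$, uniformly on the disc.

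*Step 2. The diagonal coefficients.* Put $y=(1+x)/2$. Then (E.1) gives $\alpha_{0,b}=\alpha_{b,0}=y^b$. On the quadrant $a,b\ge1$, it becomes the recursion $\alpha_{a,b}=\frac x2(\alpha_{a-1,b}+\alpha_{a,b-1})$ with zero boundary values and sources
$$\tfrac12(xy-1+\mu)y^{b-1}=\tfrac14\mu(\mu+5)y^{b-1}$$
at $(1,b)$ and at $(b,1)$. Counting lattice paths gives $\alpha_{n+1,n+1}=\frac12\mu(\mu+5)q_n(x)$, where
$$q_n(x)=\sum_{i=0}^n\binom{n+i}i\Big(\frac x2\Big)^{n+i}y^{n-i}.$$
Apply the Schwarz lemma to $E_{kk}(\mu)-E_{kk}(0)$. Uniformly in $\mu$,
$$\frac{f_k(\mu)}{s_k^2}=\frac{\mu+5}2\sum_{n=0}^{k-2}\frac{q_n(1+\mu)}{s_{k-1-n}}+O(\Lambda^{2k}).\tag{E.2}$$

Let $\sigma$ be a finite signed measure that annihilates every $f_k$. By the Hahn–Banach theorem, it suffices to show that $\sigma=0$. Let $\tau$ be the image of $(\mu+5)\sigma$ under $\mu\mapsto x\in[0,2]$.

We claim that $\tau$ annihilates every $q_n$. Suppose that this holds for all indices below $n$. Integrate (E.2) against $\sigma$ and multiply by $s_{k-1-n}$. This gives $|\langle\tau,q_n\rangle|\le C\Lambda^{2k}\epsilon_{k-1-n}$. The right side tends to zero as $k\to\infty$, because $\epsilon_k$ decays doubly exponentially. The claim follows by induction.

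*Step 3. An integral representation.* Put $w(x)=x(1+x)^2/4$, so that $w(x)-x^2=x(1-x)^2/4$. Pascal's rule gives $q_0=1$ and
$$q_n=w(x)q_{n-1}+\frac{1-x}2\binom{2n}n\Big(\frac x2\Big)^{2n}.\tag{E.3}$$
Let $\mathsf a_x(\mathrm dt)=\mathrm dt/(\pi\sqrt{t(x^2-t)})$ be the arcsine law on $(0,x^2)$. Its moments are $\binom{2n}n(x/2)^{2n}$. Define $\kappa_0=\delta_0$, $\kappa_1=\delta_1$, and otherwise
$$\kappa_x(\mathrm dt)=(1+x)\mathbf 1_{x<1}\,\delta_{w(x)}(\mathrm dt)+\frac{x-1}2\,\frac t{w(x)-t}\,\mathsf a_x(\mathrm dt).$$
We use the elementary identity
$$\int_a^b\frac{\mathrm dt}{(w-t)\sqrt{(t-a)(b-t)}}=\frac\pi{\sqrt{(w-a)(w-b)}}\qquad(a<b<w).\tag{E.4}$$
It shows that the second term of $\kappa_x$ has mass $1$ if $x>1$, and mass $-x$ if $x<1$. Thus $\kappa_x$ has total mass one. Its moments satisfy (E.3), so they equal $q_n(x)$. The compactly supported signed measure $\int\kappa_x\,\tau(\mathrm dx)$ has all its moments equal to zero. It therefore vanishes.

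*Step 4. Inversion.* Only the values $x>1$ contribute to this measure on $(1,4)$. Hence, for almost every $t\in(1,4)$,
$$\int_{(\sqrt t,2]}\frac{x-1}{(w(x)-t)\sqrt{x^2-t}}\,\tau(\mathrm dx)=0.$$
For $r\in(1,2)$, multiply by $(t-r^2)^{-1/2}$ and integrate over $t>r^2$. By Fubini's theorem and (E.4),
$$\int_{(r,2]}k(r,x)\,\tau(\mathrm dx)=0,\qquad k(r,x):=\big[x(w(x)-r^2)\big]^{-1/2}.$$
For any $r_0>1$, this kernel is smooth and positive on $r_0\le r\le x\le2$. With $F(r)=\tau((r,2])$, integration by parts gives
$$k(r,r)F(r)+\int_r^2\partial_xk(r,x)F(x)\,\mathrm dx=0.$$
By Gronwall's lemma, $F=0$. Thus $\tau$ is carried by $[0,1]$.

On $[0,1]$, put $j(x)=x\mathbf 1_{x<1}$. Then $\kappa_x$ equals $(1+j(x))\delta_{w(x)}$ minus a positive measure of mass $j(x)$. Since $w$ is injective, comparing total variation norms gives $\langle|\tau|,1+j\rangle\le\langle|\tau|,j\rangle$. Hence $\tau=0$, and so $\sigma=0$. □

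**Proof of Theorem 3.2.** By (C.5), $\mathbb ES_1=\rho$ and
$$\mathbb ES_{k+1}/\rho-(\mathbb ES_k)^2=\mathbb ER_k-b_k^2.$$
Since $\operatorname{tr}P=0$, Proposition C.1 and (D.1) give (3.1). Under our assumptions, the error in (3.1) is $o_{\mathbb P}(1/d)$.

The operator $E\mapsto A_\mu E+EA_\mu^\top$ and the matrix $\Gamma$ are continuous in $\rho$ for the norm $\|\cdot\|$. By Lemma A.3, the inverse of this operator is bounded uniformly in $|\mu|\le1$. With the Schwarz lemma, it follows that $(f_k(\mu;\rho))_k$ is $\ell_2$-continuous in $\rho$, uniformly in $\mu$. Hence the least squares criterion at $\sigma_P$ is $o_{\mathbb P}(d^{-2})$. The same is then true at $\hat\sigma$, so that
$$d\,\langle\hat\sigma-\sigma_P,f_k(\cdot;S_1)\rangle\to0\quad\text{in probability, for each }k.\tag{E.5}$$
By Theorem 3.1, some finite combination of the $f_k(\cdot;\rho)$ is within $1/4$ of the constant $1$. Since $\hat\sigma\ge0$, (E.5) shows that the mass of $d\cdot\hat\sigma$ is bounded in probability. Approximating an arbitrary continuous $\phi$ in the same way gives $d\,\langle\hat\sigma-\sigma_P,\phi\rangle\to0$. Taking $\phi=1$ yields $\hat d/d\to1$, and the second claim follows. □

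## Appendix F. Proof of Theorem 3.3

The coordinate $S_k$ jumps up at rate $\alpha_k^+=N\lambda(Q_{k-1}-Q_k)$ and down at rate $\alpha_k^-=N\nu(S_k-S_{k+1})$.

We use two standard facts. Suppose that a jump process has intensities $a_j$, and that a reference law with the same initial distribution has intensities $a'_j$ that are functions of the path. Girsanov's theorem bounds the relative entropy by $\mathbb E\int\sum_j(a_j-a_j')^2/a'_j\,\mathrm dt$. The squared total variation distance is at most $C\,\mathbb E\int\sum_j(\sqrt{a_j}-\sqrt{a'_j})^2\,\mathrm dt$ [12, Sections IV.4 and V.4]. By convexity, both bounds remain valid when the $a_j$ are computed in a larger filtration.

**(i)** Fix $\delta>\limsup\delta_N$ and $\Lambda>0$. Constants in this part may depend on $K$, but not on $\delta$ or $\Lambda$. Put
$$\Delta=\sqrt N|S-S'|_*,\qquad\mathcal E=\sqrt N|R-R'|_*.$$
By Theorem 2.2, the two equilibrium states can be coupled so that $\Delta(0)\le\delta$ with probability tending to one.

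We run the systems on $[0,T+1]$. The first keeps its own dynamics. In the second, until a stopping time $\tau$, we replace the natural rates $\alpha_k'^\pm$ for $k\le K$ by
$$\tilde\alpha_k^\pm=\alpha_k^\pm+2^{K+1}\delta\sqrt N\,\mathbf 1\{\pm(S_k-S'_k)>0\}.$$
All other rates are unchanged. Jumps of the same level and sign occur together in the two systems at the smaller of their two rates. In each system, the server that jumps is chosen in proportion to its natural rate. The time $\tau$ is the first time at which either $\min_{k\le K,\pm}\alpha_k'^\pm<cN$, or the cost
$$\int_0^t\sum_{k\le K,\pm}\frac{(\tilde\alpha_k^\pm-\alpha_k'^\pm)^2}{\alpha_k'^\pm}\,\mathrm dr$$
reaches $\Lambda$. The modified second system has relative entropy at most $\Lambda$ with respect to its true law. By the entropy inequality, events whose true probability vanishes also have vanishing probability after the modification.

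Under the true law, $\alpha_k'^\pm/N$ converges in probability to a positive constant. The convergence is uniform on $[0,T+1]$, because jumps have size $O(1/N)$ and total rate $O(N)$. Together with (C.5) and (D.1), this shows that, with probability tending to one, the rates stay above $cN$ and $\int_0^{T+1}\mathcal E^2\,\mathrm dt<C\delta^2$.

Let $\tau'$ be the minimum of $\tau$, $T+1$ and the time at which this integral reaches $C\delta^2$. By (C.1),
$$\sum_{k,\pm}2^{-k}|\alpha_k^\pm-\alpha_k'^\pm|\le C\sqrt N(\Delta+\mathcal E).$$
Before $\tau$, the quantity $\Delta$ can increase only through unmatched jumps above level $K$. These increases have mean rate at most $C(\Delta+\mathcal E)$. Gronwall's lemma gives
$$\mathbb E\Big[\sup_{t\le\tau'}\Delta;\ \Delta(0)\le\delta\Big]\le C\delta.$$
The cost up to $\tau'$ is at most $C(\sup_{t\le\tau'}\Delta+\delta)^2$. Therefore
$$\mathbb P(\tau\le T+1)\le C\delta/\sqrt\Lambda+o(1).$$

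For $k\le K$, the gap $N|S_k-S'_k|$ starts below $2^K\delta\sqrt N$. Before $\tau$ it never increases, and while positive it decreases at rate $2^{K+1}\delta\sqrt N$. Hence the first $K$ levels agree throughout $[1,T+1]$, except with probability $C\delta/\sqrt\Lambda+o(1)$.

By stationarity, events of vanishing $\mathbb P'_K$-probability therefore have $\mathbb P_K$-probability at most $C\delta/\sqrt\Lambda+o(1)$. Letting $\Lambda\to\infty$ and exchanging the systems proves mutual contiguity. By Pinsker's inequality, the total variation distance is at most $\sqrt\Lambda+C\delta/\sqrt\Lambda+o(1)$. If $\delta_N\to0$, take $\Lambda=\delta$ and let $\delta\to0$.

**(ii)** Theorem 2.1 and Proposition C.1 give $\delta_N\le C\sqrt N/d$ in general, and $\delta_N\le C\sqrt N/d^2$ for cospectral networks.

**(iii)** It suffices to treat the case where $P'$ is complete. Put $\bar\omega_k=\sqrt{s_k/d}+1/d$. We first show that
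$$\mathbb E(S_k-s_k)^4+\mathbb ER_k^2\le C\bar\omega_k^4.\tag{F.1}$$
Both terms are averages of $\mathbb E\prod_{i\le4}\eta_{u_i}^k$, in which the quadruples with $j$ distinct entries have total weight $O(d^{j-4})$. For $i\ge2$, we can write $(\eta^k_u)^i=a+a'\eta_u^k$ with $|a|\le s_k$ and $|a'|\le1$. Moreover, $d^{1-i}(s_k+\bar\omega_k)\le2\bar\omega_k^i$. Thus (F.1) follows from the last claim of Proposition C.1.

On the complete network, $S$ is a Markov chain whose rates are obtained by replacing $Q_k$ with $S_k^2$. For $k\ge0$, put $a=Q_k-Q_{k+1}$ and $a'=S_k^2-S_{k+1}^2$. Since $Q_k-S_k^2=R_k-(S_k-s_k)^2$, (F.1) gives
$$\|a-a'\|_{L^2}\le C(s_k+1/d)/d.$$
We claim that $\mathbb E(\sqrt a-\sqrt{a'})^2\le C/d^2$.

If $ds_k\le1$, this follows from $(\sqrt a-\sqrt{a'})^2\le|a-a'|$. Otherwise, (F.1) and $s_{k+1}\le\rho s_k$ show that $a'\ge cs_k^2$ outside an event of probability $C(ds_k)^{-2}$. When $a'\ge cs_k^2$, use the bound $(a-a')^2/a'$. On the exceptional event, use $|a-a'|$ and the Cauchy–Schwarz inequality. This proves the claim.

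By Proposition B.1(a), the levels above $C\log N$ have total mean rate at most $1/N$. Start the complete network from $X(0)$, and compare the two histogram processes on $[0,C'\log N+T]$. Their squared total variation distance is at most $CN(\log N)^2/d^2+o(1)$, which tends to zero.

Finally, apply Proposition B.1(b) to the complete network, removing the tasks of $x$ one at a time. This gives
$$\mathbb P(X^x(t)\ne X^0(t))\le Ce^{-ct}\Big(\sum_ux_u\Big)\max_ze^{\beta x_z}.$$
Under either equilibrium law, the mean of the right side is at most $CN^2e^{-ct}$. For large $C'$, the complete network started from $X(0)$ is thus within $o(1)$ of its own equilibrium at time $C'\log N$. Stationarity completes the proof. □

## Appendix G. Proof of Theorem 3.4

Write $\hat\theta=\Theta(\mathcal Y_N)$, where
$$\mathcal Y_N=\Big(\varrho(T)-\varrho(0),\ \frac Tm\sum_iU(S(t_i)),\ \frac Tm\sum_iV(S(t_i))\Big)\in\ell_2^3,$$
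and $\Theta$ returns the least squares coefficients of the first vector on the other two. The map $\Theta$ is smooth near the mean-field value of this triple. Define $\theta_N=\Theta(y_N)$, where
$$y_N=\Big(\mathbb E\varrho(T)-\mathbb E\varrho(0),\ \int_0^TU(\mathbb ES)\,\mathrm dt,\ \int_0^TV(\mathbb ES)\,\mathrm dt\Big).$$
The maps $U$ and $V$ are polynomials of degree at most two on $\ell_2$, and $t\mapsto\mathbb ES(t)$ is Lipschitz in $\ell_2$. The discretization error is $O(1/m)=o(N^{-1/2})$, and the quadratic remainder is $O_{\mathbb P}(1/N)$.

By Theorem 2.2, including its bound on high levels, $\sqrt N(\mathcal Y_N-y_N)$ converges in $\ell_2^3$ to the centered Gaussian vector
$$\Big(\partial(Z(T)-Z(0)),\ \int_0^TDU(s)Z\,\mathrm dt,\ \int_0^TDV(s)Z\,\mathrm dt\Big).$$
The delta method proves asymptotic normality.

Put $r_k=\int_0^T(\mathbb ER_k-b_k^2)\,\mathrm dt$ and $r_0=0$. By (C.1), the first component of $y_N$ equals
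$$\lambda\int_0^TU(\mathbb ES)\,\mathrm dt+\nu\int_0^TV(\mathbb ES)\,\mathrm dt+\lambda\,\partial(r_{k-1}-r_k)_k.$$
Both $b$ and $r$ are $O(1/d)$ in $\ell_2$. Hence $\theta_N-\theta=\lambda\Pi\,\partial(r_{k-1}-r_k)_k+O(d^{-2})$, and Proposition C.1 gives the stated expansion.

Now let the system start empty. As $t\to0$, we have $s_1\sim\lambda t$ and $s_2\sim\lambda^3t^3/3$. Before the injective map $\partial$ is applied, the first two coordinates of $\int U(s)$ and of $-\int V(s)$ are asymptotic to
$$(T,\ \lambda^2T^3/3)\qquad\text{and}\qquad(\lambda T^2/2,\ \lambda^3T^4/12).$$
The two vectors are therefore independent for small $T$.

From (2.3), $\Sigma^{(1)}(t)=\lambda^2t^2e_1e_1^\top+O(t^3)$ and $\sum_{r\ge2}\Sigma^{(r)}(t)=O(t^3)$. On a $d$-regular graph, it follows that
$$\partial(r_{k-1}-r_k)_k=\frac{\lambda^2T^3}{3d}\big[(1,-2,1,0,\dots)+O(T)\big]+O(d^{-2}).$$
On the other hand, $\int_0^TU(s)\,\mathrm dt=T[(-1,1,0,\dots)+O(T)]$. For small fixed $T$ and large $d$, the inner product of these two vectors has absolute value at least $c/d$. Hence $|\theta_N-\theta|\ge c/d$. □

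## References

[1] S. Allmeier and N. Gast. Mean field and refined mean field approximations for heterogeneous systems: it works! *Proc. ACM Meas. Anal. Comput. Syst.*, 6(1), 2022.

[2] A. Budhiraja, D. Mukherjee, and R. Wu. Supermarket model on graphs. *Ann. Appl. Probab.*, 29(3):1740–1777, 2019.

[3] A. De Masi and E. Presutti. *Mathematical Methods for Hydrodynamic Limits*. Lecture Notes in Mathematics 1501. Springer, 1991.

[4] N. Deb and S. Mukherjee. Fluctuations in mean-field Ising models. arXiv:2005.00710, 2020.

[5] S. Delattre and N. Fournier. Statistical inference versus mean field limit for Hawkes processes. *Electron. J. Stat.*, 10(1):1223–1295, 2016.

[6] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[7] N. Gast. The power of two choices on graphs: the pair-approximation is accurate. *ACM SIGMETRICS Perform. Eval. Rev.*, 43(2), 2015.

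[8] N. Gast and B. Van Houdt. A refined mean field approximation. *Proc. ACM Meas. Anal. Comput. Syst.*, 1(2), 2017.

[9] C. Graham. Functional central limit theorems for a large network in which customers join the shortest of several queues. *Probab. Theory Relat. Fields*, 131:97–120, 2005.

[10] H. Gupta, M. Mandjes, L. Ravner, and J. Wang. Uncovering the topology of an infinite-server queueing network from population data. arXiv:2506.07057, 2025.

[11] M. Hairer, J. C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Relat. Fields*, 149:223–259, 2011.

[12] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Second edition. Springer, 2003.

[13] R. A. Kasonga. Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.*, 50(3):865–875, 1990.

[14] I. Lambadaris, A. Sid-Ali, W. Sun, and Y. Q. Zhao. Statistical inference for mean-field queueing systems. arXiv:2411.12936, 2024.

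[15] M. J. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. *Ann. Probab.*, 34(2):493–527, 2006.

[16] A. Mauroy and J. Hendrickx. Spectral identification of networks using sparse measurements. arXiv:1601.04364, 2016.

[17] M. Mitzenmacher. *The Power of Two Choices in Randomized Load Balancing*. PhD thesis, University of California, Berkeley, 1996.

[18] T. Paul, M. Pulvirenti, and S. Simonella. On the size of chaos in the mean field dynamics. arXiv:1708.07701, 2017.

[19] D. Rutten and D. Mukherjee. Mean-field analysis for load balancing on spatial graphs. arXiv:2301.03493, 2023.

[20] M. Shkolnikov and L. C. Yeung. Universal central limit theorem for non-exchangeable interacting diffusions. arXiv:2607.07598, 2026.

[21] N. D. Vvedenskaya, R. L. Dobrushin, and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. *Problems Inform. Transmission*, 32(1):15–27, 1996.
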